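\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hs}{\hat\sigma}
\DeclareMathOperator{\tr}{tr}

\title{The analogical neural network just beyond the critical line:\\
range of validity of the replica symmetric free energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hopfield model with $N$ neurons, $K$ Gaussian patterns and no external field. The number $K$ may lie anywhere between two positive powers of $N$, and the distance $q=(1-\beta_c/\beta)_+$ beyond the critical line is at most a negative power of $N$. We prove that the logarithm of the partition function equals the replica symmetric expression of Barra, Genovese and Guerra, plus an explicit term in the top eigenvalue of the synaptic matrix. The error is at most $N^{o(1)}(1+q^2\sqrt N+q^5\sqrt{ND})$ in probability, where $D\asymp\min(N,K)$.

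When $q$ lies between $D^{1/6}/\sqrt N$ and $D^{-1/6}$, a small power of $N$ away from both, the free energy has Tracy--Widom fluctuations and the overlaps self-average up to a sign. When $q$ exceeds $D^{-1/6}$ by a power of $N$, and differs from $\sqrt{D/N}$ by a power of $N$, the last error term is really present. For $K\le N$, the width of this replica symmetric strip is therefore set by the number of patterns alone.
\end{abstract}

\section{Introduction}

Since the work of Hopfield \cite{hop} and of Amit, Gutfreund and Sompolinsky \cite{ags}, neural networks with Hebbian couplings have mostly been described through their replica symmetric solution. For the analogical network, whose patterns are Gaussian, Barra, Genovese and Guerra \cite{bgg} derived this solution by interpolation. Their main theorem gives an expression $A^{RS}$ for the pressure, on the assumption that the overlaps self-average. They also locate the critical line $\beta_c=1/(1+\sqrt\alpha)$, where $\alpha=K/N$ is the load.

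Much has been proved since. The expression $A^{RS}$ is the limit of the pressure in the ergodic region \cite{bggt}; for high temperature fluctuations see \cite{choo} and its references. A Parisi-type formula for the limit at all temperatures was announced in \cite{ccm} and proved in \cite{ali}; see also \cite{bd}. These formulas concern fixed $\alpha$ and $\beta$. They do not tell how far beyond the critical line a network of given size is still described by $A^{RS}$.

Finite-size behavior near criticality is well understood for spherical spins \cite{bl,landon,jkop,cwl}. For Ising spins, the work closest to ours is that of Du and Huang \cite{dh1,dh2}, who compare the critical Sherrington--Kirkpatrick (SK) model with its spherical version. Cheng, Liu, Shao and Xu \cite{clsx} found a Tracy--Widom component in the SK free energy at distance $N^{-1/3}\sqrt{\log N}$ from criticality. Du, Gong, Huang and Li \cite{dghl} treat symmetric perceptrons and the spherical Hopfield model up to and including the critical point. For the SK model at fixed low temperature see \cite{al,oai}, and see \cite{abmm} for the heuristic that a finite system supports about $N^{1/6}$ steps of replica symmetry breaking.

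Here we remove the self-averaging assumption near the critical line and measure the error of $A^{RS}$ there. Put
\be\label{par}
q=\Big(1-\frac{\beta_c}{\beta}\Big)_+,\qquad D=\frac{NK}{(\sqrt N+\sqrt K)^2}\asymp\min(N,K).
\ee
Both $K$ and $\beta>0$ may depend on $N$. Throughout the paper we assume that, for some fixed $\delta\in(0,1)$,
\be\label{H}
N^{\delta}\le K\le N^{1/\delta},\qquad q\le N^{-\delta}.
\ee
Let $\lambda_{\max}$ be the top eigenvalue of the synaptic matrix. Theorem \ref{t1} states that, with probability tending to one,
\[
\log Z_N=NA^{RS}+\frac N2(\beta-\beta_c)_+(\lambda_{\max}-\beta_c^{-2})
+O\big(N^{\epsilon}(1+q^2\sqrt N+q^5\sqrt{ND})\big)
\]
for every $\epsilon>0$. The eigenvalue term dominates the error when $N^{\delta}D^{1/6}/\sqrt N\le q\le N^{-\delta}D^{-1/6}$. In this strip we obtain Tracy--Widom fluctuations and the exact first correction to the quenched pressure (Theorem \ref{t3}). We also prove there the self-averaging postulated in \cite{bgg}, up to a sign and around nonzero values (Theorem \ref{t4}). For $q\ge N^\delta D^{-1/6}$, outside a band around $q=\sqrt{D/N}$, we show that $NA^{RS}$ is too large by $N^{o(1)}q^5\sqrt{ND}$ (Theorem \ref{t2}). Hence the exponent $1/6$ is optimal at every load allowed by (\ref{H}). At high storage the strip extends from $N^{-1/3}$ to $N^{-1/6}$, and for $K\ll N$ it extends to $K^{-1/6}$.

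Several of our tools are borrowed. Averaging over eigenvectors to reach the spherical model goes back to Comets \cite{comets}, and the comparison of second moments on the cube and on the sphere is from \cite{dh1}. We apply that comparison around an approximate solution of the TAP equations \cite{tap}, following Bolthausen's conditioning method \cite{bolt} and a variant of the resolvent iteration used by Fan and Wu \cite{fw}. Our upper bound is a row by row version of Guerra's interpolation \cite{guerra}, applied to fractional moments as in \cite{tal}. The work lies in making both bounds accurate below the scale of the fluctuations, conditionally on the spectrum and uniformly in the load.

In Sec.~\ref{s2} we define the model and collect facts on its spectrum. Secs.~\ref{s3} and \ref{s4} contain the lower and the upper bound on the free energy. Sec.~\ref{s5} deals with fluctuations and overlaps, and Sec.~\ref{s6} with what remains open.

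\section{Analogical neural network}\label{s2}

Let $\xi$ be an $N\times K$ matrix of independent standard Gaussian variables, and let $W=\xi\xi^T/N$, with top eigenvalue $\lambda_{\max}$. The partition function and the quenched pressure are
\[
Z_N=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac\beta2\,\sigma\cdot W\sigma-\frac\beta2\tr W\Big),\qquad A_N=\frac1N\E\log Z_N .
\]
Gaussian linearization attaches to $\sigma$ a second party $\zeta\in\R^K$. Given $\sigma$, it is Gaussian with mean $\sqrt{\beta/N}\,\xi^T\sigma$ and identity covariance. We write $\Omega$ for the replicated Boltzmann average, and $q_{12}=\sigma^1\cdot\sigma^2/N$, $p_{12}=\zeta^1\cdot\zeta^2/K$ for the overlaps.

Let $g$ be a standard Gaussian variable, $\psi(\theta)=\E\log\cosh(\sqrt\theta g)$ and $Q(\theta)=\E\tanh^2(\sqrt\theta g)=1-2\psi'(\theta)$. With $\alpha=K/N$, the expression of \cite{bgg} is
\begin{align*}
A^{RS}={}&\log2+\psi(\alpha\beta\bar p)-\frac\alpha2\log(1-\beta(1-\bar q))\\
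&+\frac{\alpha\beta}2\Big(\frac{\bar q}{1-\beta(1-\bar q)}-\bar p(1-\bar q)-1\Big),
\end{align*}
where $\bar q=Q(\alpha\beta\bar p)$, $\bar p=\beta\bar q/(1-\beta(1-\bar q))^2$ and $\beta(1-\bar q)<1$. For a nonzero solution, $\theta=\alpha\beta\bar p$ solves $1/\beta=1-Q(\theta)+\sqrt{\alpha Q(\theta)/\theta}$. The right side decreases strictly from $1/\beta_c$ to $0$. So there is exactly one nonzero solution for $\beta>\beta_c$, and we choose it. For $\beta\le\beta_c$ we take $\bar q=\bar p=0$.

Constants $C,c>0$ do not depend on $N$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le N^\epsilon y$ for every $\epsilon>0$ and all large $N$. An event holds \emph{with high probability} if its probability tends to one. It holds \emph{with overwhelming probability} if its probability is $1-O(N^{-j})$ for every $j$.

\bigskip
We first move the critical point and the spectral edge to $1$. Set
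\[
B=\frac\beta{\beta_c},\qquad \gamma=1+\frac1{\sqrt\alpha}=\sqrt{\frac ND},\qquad \eta_0=(N\gamma)^{-1/3}=\frac{D^{1/6}}{\sqrt N},
\]
\[
M=\beta_cW-\sqrt\alpha,\qquad Z=2^{-N}\sum_\sigma e^{\frac B2\sigma\cdot M\sigma}.
\]
Then $M=O\Lambda O^T$, where $O$ is Haar distributed and independent of the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$.

For $z\ge1$, let $\ell(z)$ be the mean of $\log(z-\lambda)$ under the Marchenko--Pastur law of $M$. For $z<1$, put $\ell(z)=\ell(1)+z-1$. The $R$-transform of this law is $\cR(b)=\alpha/(1+\sqrt\alpha-b)-\sqrt\alpha$. This means that, for $0\le\eta<1$,
\be\label{zeta}
\ell'(z_\eta)=1-\eta,\qquad z_\eta=\frac1{1-\eta}+\cR(1-\eta)=1+\frac{\gamma\eta^2}{(1-\eta)(1+(\gamma-1)\eta)} .
\ee
Note that $\cR(1)=0$ and $\cR'(1-\eta)=(1+(\gamma-1)\eta)^{-2}$. The spherical pressure is the $C^2$ function
\[
F(b)=\frac12\int_0^b\cR\quad(b\le1),\qquad F(b)=F(1)+\frac{b-1-\log b}2\quad(b\ge1).
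\]
By (\ref{zeta}), $2F(b)=\min_{z\ge1}[bz-1-\log b-\ell(z)]$. Moreover, the second expression for $F$ remains valid at $b=1-\eta\ge1/2$ with an error $O(\gamma\eta^3)$.

Let $\theta(u)$ be the inverse function of $Q$, and define
\[
\chi(u)=\frac u{(1-u)^2}-\theta(u),\qquad X(u)=\frac12\int_0^u\chi,\qquad \Psi(u)=\frac12\Big(\frac u{1-u}+\log(1-u)\Big).
\]
We extend $\chi$ to negative $u$ as an odd function. From $Q=\theta-2\theta^2+\frac{17}3\theta^3-\frac{62}3\theta^4+O(\theta^5)$ we get $\theta(u)=u+2u^2+\frac73u^3+4u^4+O(u^5)$. This gives the first of the relations
\be\label{chi}
\chi'(u)=2u^2+O(u^4),\qquad \psi(\theta(u))-\tfrac12\theta(u)(1-u)=\Psi(u)-X(u),
\ee
and the second follows by differentiation.

For $u\ge q$ and $b=B(1-u)$, put $\Phi(u)=\Psi(u)-X(u)+F(b)+\frac12Bu\,\cR(b)$. Then $\Phi(q)=F(B)-X(q)$, and the self-consistency equations express the vanishing of
\[
2\Phi'(u)=B^2u\,(b^{-2}-\cR'(b))-\chi(u).
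\]
For $0\le u-q\le q^2/\gamma$ this equals $2\gamma q(u-q)-\frac23q^3+O(q^4)$. Hence $\bar q=q+(1+O(q))q^2/(3\gamma)$ and $\Phi(\bar q)=\Phi(q)-(1+O(q))q^5/(18\gamma)$. Substitution shows that $A^{RS}=\log2+\frac12(B\sqrt\alpha-\alpha\beta)+\Phi(\bar q)$. Therefore
\be\label{red}
\log Z_N-NA^{RS}=\log Z-N\Phi(q)+\frac{1+O(q)}{18}\,q^5\sqrt{ND}-\frac\beta2(\tr W-K).
\ee
The last term has bounded moments of all orders, because $\beta^2\alpha\le C$. Our task is thus to compare $\log Z$ with
\[
\mathcal P=N\Phi(q)+\frac N2(B-1)_+(\lambda_1-1),
\]
on the scale $\mathcal E=1+q^2\sqrt N+q^5\sqrt{ND}$.

\bigskip
We turn to the spectrum. Consider a sequence of bounded deterministic spectra $\lambda_1\ge\dots\ge\lambda_n$, with $n=N-O(1)$, and put $\cL(z)=\sum_j\log(z-\lambda_j)$. We call the sequence \emph{regular} if, for every fixed $j$ and $\epsilon>0$,
\be\label{reg}
\lambda_j-1\prec\gamma\eta_0^2,\qquad \sup_{z\ge1+N^\epsilon\gamma\eta_0^2}|\cL(z)-n\ell(z)|\prec1 .
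\ee
By interlacing, regularity survives compression to a subspace of bounded codimension. It also survives the replacement of $\lambda_1$ by $\lambda_2$.

The spectrum of $M$ satisfies (\ref{reg}) with overwhelming probability. To see this, consider the $\min(N,K)$ nontrivial eigenvalues of $W/\sqrt\alpha$, which is a translate of $\gamma M$. Theorems 2.4 and 2.10 of \cite{bekyy} give two facts with overwhelming probability, under (\ref{H}).
\begin{itemize}
\item For fixed $j$, the $j$-th eigenvalue is within $O_\prec(D^{-2/3})$ of the upper edge, and all eigenvalues are within $1/2$ of the Marchenko--Pastur support.
\item The trace of the resolvent at $w$ differs from its Marchenko--Pastur value by $O_\prec(1/|\Im w|)$. This holds at bounded distance from the support, for $|w|\ge c$ and $|\Im w|\ge D^{-1+\epsilon'}$, with any fixed $\epsilon'>0$.
\end{itemize}
Since $\gamma^2\eta_0^2=D^{-2/3}$, the first fact gives the first half of (\ref{reg}). For the second half, apply Cauchy's formula on a rectangle around the support which avoids the origin and passes at distance $\frac12N^\epsilon D^{-2/3}$ from the upper edge. After subtracting a constant, the logarithm is $O(\log N)$ on this contour. On the pieces where $|\Im w|<D^{-1+\epsilon'}$, both traces are $O(D)$, by comparison with the endpoints. As $\epsilon'$ is arbitrary, (\ref{reg}) follows.

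Letting $\epsilon$ tend to $0$ slowly, we may therefore condition on $\Lambda$ and assume that it is deterministic and regular.

We record two consequences of regularity. Let $N^\epsilon\eta_0\le\eta\le1/\gamma$ and $z-1\asymp\gamma\eta^2$. By (\ref{zeta}) and (\ref{reg}), $\cL(z)=n\ell(1)+n(z-1)+O(N\gamma\eta^3)$. First and second differences of this concave function give
\be\label{res}
\sum_j\frac1{z-\lambda_j}=n(1+O(\eta)),\qquad\sum_j\frac1{(z-\lambda_j)^2}\le\frac{CN}{\gamma\eta}.
\ee
Next take $\eta=N^\epsilon\eta_0$, $z_1=1+\gamma\eta^2$ and $\lambda_1+N^{-2}\le z\le z_1$. With $y_j=(z_1-z)/(z_1-\lambda_j)$, we have $0\le\cL(z_1)-\cL(z)-\sum y_j\le C\log N\sum y_j^2$. Using (\ref{res}), we obtain
\be\label{logdet}
\cL(z)=n\ell(z)+O_\prec(1)\qquad\text{uniformly in }z\ge\lambda_1+N^{-2}.
\ee

Let $dx$ be the uniform probability on the sphere $|x|^2=n$, and put
\[
S(b)=\int e^{\frac b2x\cdot\Lambda x}dx,\qquad \cH_b(z)=\tfrac12\big[n(bz-1-\log b)-\cL(z)\big].
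\]
Following \cite{dh1}, let $J_b(r)$ be the mean of $e^{\frac b2(x\cdot\Lambda x+x'\cdot\Lambda x')}/S(b)^2$ over uniform pairs with $x\cdot x'=nr$.

\begin{proposition}\label{sph}
Let $\Lambda$ be regular and $0<b\le4$. For $z>\lambda_1$ with $bz\le C$, and for $h\in\R^n$,
\be\label{lag}
\int e^{\frac b2x\cdot\Lambda x+h\cdot x}dx\le N^C\exp\Big(\cH_b(z)+\frac1{2b}\,h\cdot(z-\Lambda)^{-1}h\Big).
\ee
Uniformly in $b$,
\be\label{S}
\log S(b)=nF(b)+\frac n2(b-1)_+(\lambda_1-1)+O_\prec(1).
\ee
The function $J_b$ is even and nondecreasing on $[0,1]$, and
\be\label{J}
J_b(r)\le S(b(1+r))\,S(b(1-r))/S(b)^2 .
\ee
\end{proposition}

\begin{proof}
By symmetry, replace $e^{h\cdot x}$ by $\cosh(h\cdot x)$, which increases along rays. Then (\ref{lag}) follows by restricting the Lebesgue integral of $e^{-\frac b2x\cdot(z-\Lambda)x}\cosh(h\cdot x)$ to the shell $n\le|x|^2\le n+1$.

Next let $T=\sum_jg_j^2/(b(z-\lambda_j))$, with independent standard Gaussian $g_j$. In polar coordinates, $S(b)e^{-\cH_b(z)}$ is the ratio of the densities at $n$ of $T$ and of $\sum g_j^2$. Choose $z$ so that $\E T=n$; then $z\ge\lambda_1+1/(bn)$. A sum of independent gamma variables is self-decomposable, hence unimodal \cite{yam}. The variable $T$ has bounded kurtosis and variance at most $2n^2$, so it gives mass at least $c$ to both $[0,n]$ and $[n,Cn]$. Its density at $n$ is therefore at least $c/n$.

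Thus $\log S(b)$ is the minimum of $\cH_b$ over $z\ge\lambda_1+N^{-2}$, up to $O(\log N)$. We insert (\ref{logdet}). For $b\ge1$ the minimum of the resulting function is at the left endpoint. For $b<1$ it is at $\max(z_{1-b},\lambda_1+N^{-2})$. Since $N\gamma\eta_0^3=1$, both cases give (\ref{S}).

Finally, $S(b)^2J_b(r)=\E\exp(\frac{bn}2\tr\Lambda\Sigma)$, where $\Sigma=(1+r)ee^T+(1-r)e'e'^T$ and $(e,e')$ is a uniform orthonormal pair. This is even and convex in $r$. If instead $e,e'$ are independent uniform unit vectors, then $\Sigma$ is still rotation invariant in law, and its two top eigenvalues are $1\pm r'$ with $r'\ge|r|$. This proves (\ref{J}).
\end{proof}

\section{Replica symmetric free energy: lower bound}\label{s3}

The plan is to expand $Z$ around a magnetization $m$, chosen so that the remaining system lies slightly inside the ergodic region. We first treat the remaining system by a second moment, and then construct $m$.

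Fix $0<\kappa<\delta/10$. In this section $\eta=N^\kappa(\eta_0+q^2/\gamma)$, so that
\be\label{eta}
N^{-1/3+\kappa}\le\gamma\eta\le N^{-2\kappa},\qquad N\gamma\eta^3\ge N^{3\kappa},\qquad(q+\eta)^2\le CN^{-\kappa}\gamma\eta .
\ee
Condition on the restriction of $O^T$ to a subspace $\mathcal V$ of bounded dimension. On $\mathcal V^\perp$, which has dimension $n$, the map $O^T$ is then a Haar isometry onto its image. Let $P$ be the projection on $\mathcal V^\perp$. Let $\Lambda'$ be the compression of $\Lambda$ to $O^T\mathcal V^\perp$, and let $S'$ be its spherical integral.

Let $m$ be a fixed vector with
\be\label{m}
\|m\|_\infty^4\le N^{-\kappa/2}\gamma\eta .
\ee
Put $v=1-|m|^2/N$, $\hs=\sigma-m$, $x=\sqrt n\,O^TP\hs/|P\hs|$, and
\[
\cT=\big\{\sigma:\ |(1-P)\hs|\le\log N,\ |m\cdot\hs|\le\sqrt N\big\}.
\]
Since $|\hs|^2=Nv-2m\cdot\hs$, we have $|P\hs|^2=Nv+O(\sqrt N)$ on $\cT$.

\begin{proposition}\label{second}
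Let $0<b\le1-\eta/2$. Let $\pi$ be a product measure on $\{\pm1\}^N$ whose mean $m'$ satisfies $|m'-m|\le1$. Then $Y=\pi(1_\cT e^{\frac b2x\cdot\Lambda'x})/S'(b)$ tends to $1$ in $L^2$.
\end{proposition}

\begin{proof}
By Chebyshev's inequality, $\E Y=\pi(\cT)\to1$. Let $J=J_b$ refer to $\Lambda'$. Let $H(r)$ be the $\pi\otimes\pi$ probability that both replicas are in $\cT$ and $|x^1\cdot x^2|>nr$. Let $H_0(r)$ be the probability of the last inequality for independent uniform points. Then
\be\label{tails}
\E Y^2\le J(0)+\int_0^{r_0}J'H+\int_{(r_0,1]}J\,d(-H),\qquad 1=J(0)+\int_0^1J'H_0 ,
\ee
where we define $r_0$ by $N\gamma\eta\,r_0^2=N^{\kappa/4}$.

The variable $T=\hs^1\cdot\hs^2$ is a sum of independent bounded terms. Its mean is $O(1)$, and its variance is
\[
\sum_i(1-m_i^2)^2+O(\sqrt N)=Nv^2\big(1+O(N^{-\kappa/2}\gamma\eta)\big).
\]
The event defining $H(r)$ implies $|T-\E T|\ge Nvr(1-CN^{-1/2})-C\log^2N$.

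We use Cram\'er's theorem \cite[Ch.~VIII]{petrov}: for such sums, with variance of order $N$, the tails are asymptotic to the Gaussian ones, uniformly up to $o(N^{1/6})$ standard deviations. Here $\sqrt Nr_0=o(N^{1/6})$ and $Nr_0^2\,N^{-\kappa/2}\gamma\eta\to0$. The tail $H_0$ comes from a density proportional to $(1-r^2)^{(n-3)/2}$, so it is also asymptotically Gaussian in this range. Hence $H\le(1+o(1))H_0$ on $[0,r_0]$. As $J'\ge0$, the first two terms in the bound (\ref{tails}) add up to at most $1+o(1)$.

Now let $r\ge r_0$. On $[-2,2]$, the third derivative of the cumulant function of $\hs^1_i\hs^2_i$ is within $C(|m_i|+|m_i'|)$ of that of $\log\cosh$. Since $\log\cosh t\le t^2/2$, Chernoff's bound gives
\[
\log H(r)\le-\tfrac12Nr^2(1-o(\gamma\eta))+o(Nr^3).
\]
On the other hand, the second derivative in $r$ of $F(b(1+r))+F(b(1-r))$ is at most
\[
\tfrac12(1+r)^{-2}+\tfrac12b^2\cR'(b)\le1-\tfrac38r-\tfrac14\gamma\eta .
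\]
When (\ref{S}) is inserted in (\ref{J}), the eigenvalue term appears only if $r\ge\eta/2$. It is then $O_\prec(r/\eta_0)$, and $r/\eta_0\le2N^{-2\kappa}N\gamma\eta\,r^2$. Therefore
\[
\log J(r)\le\tfrac12Nr^2(1-\gamma\eta/5)-Nr^3/16 .
\]
Summing over intervals of length $1/N$ shows that the remaining term in (\ref{tails}) tends to $0$.
\end{proof}

If $B\le1-\eta$, we take $\mathcal V=\{0\}$ and $m=m'=0$. Then $Z/S(B)\to1$ in probability, and (\ref{S}) gives the desired lower bound. In the rest of the section $B>1-\eta$.

\bigskip
Suppose that $m$ and $Mm$ are determined by the conditioning, that (\ref{m}) holds, and that $b=Bv$ lies in $[1/2,1-\eta/2]$. Let $I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. We claim that, for every $\epsilon>0$, with high probability
\be\label{tap}
\log Z\ge\frac B2m\cdot Mm-\sum_iI(m_i)+NF(b)-N^\epsilon .
\ee

Fix $\sigma\in\cT$ and write $O^T\hs=\rho x+w$, where $w=O^T(1-P)\hs$. Then
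\[
n(B\rho^2-b)=-2Bm\cdot\hs+O(\log^2N)=O(\sqrt N).
\]
Tilt the law of $x$ by $e^{\frac b2x\cdot\Lambda'x}/S'(b)$. Applying (\ref{S}) at $b\pm N^{-1/2}$ shows that $x\cdot\Lambda'x=n\cR(b)+O_\prec(\sqrt N)$ with overwhelming tilted probability.

Similarly, $x\cdot\Lambda w\prec1$. Indeed, apply (\ref{lag}) with $z=z_{1-b}$, and with $\pm h$ the projection of $\Lambda w$ on $O^T\mathcal V^\perp$. Since $z-\Lambda$ is positive, so is its Schur complement, and $h\cdot(z-\Lambda')^{-1}h\le w\cdot(z-\Lambda)w\le C\log^2N$.

It follows that, with overwhelming tilted probability and uniformly in $\sigma\in\cT$,
\[
\frac B2\hs\cdot M\hs\ge\frac b2x\cdot\Lambda'x-B\cR(b)\,m\cdot\hs-N^{\epsilon/2}.
\]
Let $\cT'$ be the random subset of $\cT$ where this holds. By Markov's inequality, Proposition \ref{second} remains true in probability with $\cT'$ in place of $\cT$.

Let $\pi_0$ be the product measure of mean $m$, and put $\nu=1_{\cT'}e^{\frac b2x\cdot\Lambda'x}\pi_0/S'(b)$. Then
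\[
\log Z\ge\frac B2m\cdot Mm-\sum_iI(m_i)+\log S'(b)-N^{\epsilon/2}+\log\nu(e^{h\cdot\hs}),
\]
where now $h=BMm-\tanh^{-1}(m)-B\cR(b)m$, a fixed vector. Let $h_0=h/\max(1,|h|)$. We apply the proposition to $\pi_0$ and to its tilt by $e^{h_0\cdot\hs}$. This gives, in probability, $\nu(1)\to1$ and
\[
\nu(e^{h_0\cdot\hs})=(1+o(1))\,\pi_0(e^{h_0\cdot\hs})\ge(1+o(1))\,e^{c|h_0|^2}.
\]
If $|h|>1$, Jensen's inequality gives $\nu(e^{h\cdot\hs})/\nu(1)\ge(\nu(e^{h_0\cdot\hs})/\nu(1))^{|h|}\ge1$. If $|h|\le1$, then $h=h_0$. In both cases $\nu(e^{h\cdot\hs})\ge1/2$ with high probability, which proves (\ref{tap}).

\bigskip
We now construct $m$. Define $u$ by $B(1-u)=1-\eta$, so that $q\le u\le q+2\eta$. Set
\[
a=\frac1{1-u},\quad\theta=\theta(u),\quad f(y)=a\tanh y-y,\quad z=1+\gamma\eta^2,\quad\Gamma=(z-M)^{-1}.
\]
Integration by parts gives $\E\,gf(\sqrt\theta g)=0$ and $\E f(\sqrt\theta g)^2=\chi(u)$. Scalar functions act on vectors coordinatewise.

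We build an orthonormal sequence $e_0,e_0',e_1,e_1',\dots$, and write $\mathcal A_t$ and $\mathcal B_t$ for the spans of $e_0,\dots,e_t$ and of $e_0',\dots,e_t'$. Let $e_0$ be the first column of $O$, and $y^0=\sqrt{N\theta}\,e_0$. For $0\le t\le t_*=\lceil2/\kappa\rceil$ we perform two steps.
\begin{itemize}
\item Let $\phi^t$ be the projection of $f(y^t)$ on $\mathcal A_t^\perp$. Choose $e_t'$ by Gram--Schmidt so that $\phi^t\in\mathcal B_t$, and reveal $O^Te_t'$.
\item Let $r^t$ be the projection of $\Gamma\phi^t$ on $\mathcal B_t^\perp$. It is orthogonal to $e_0$, and $O^Tr^t$ is already known. Choose $O^Te_{t+1}$ by Gram--Schmidt so that $r^t\in\mathcal A_{t+1}$, and reveal $e_{t+1}$. Put $y^{t+1}=r^t+(N\theta-|r^t|^2)_+^{1/2}e_0$.
\end{itemize}
If a Gram--Schmidt residual vanishes, we choose any admissible unit vector.

Given the past, $O$ is a Haar isometry between the orthogonal complements of the vectors already known on each side. So each revealed vector is a fresh standard Gaussian vector, projected off a subspace of bounded dimension and normalized. With high probability, the vectors $\sqrt Ne_t$ and $\sqrt NO^Te'_t$ are thus within Euclidean distance $C\log N$ of independent standard Gaussian vectors. This has two consequences, both valid with high probability.

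First, use (\ref{res}), (\ref{eta}), the bound $\|\Gamma\|\le2/(\gamma\eta^2)$ and Chebyshev's inequality. They give $|\Gamma e'_t|\prec(\gamma\eta)^{-1/2}$ and $e_i'\cdot\Gamma e_j'=\delta_{ij}+O(\eta)+O_\prec((N\gamma\eta)^{-1/2})$, where the last error is $o(\eta)$. Hence, for $\phi\in\mathcal B_t$,
\be\label{G}
|\Gamma\phi|\prec(\gamma\eta)^{-1/2}|\phi|,\qquad|\mathrm{proj}_{\mathcal B_t}\Gamma\phi-\phi|\le C\eta|\phi| .
\ee

Second, uniformly in $y\in\mathcal A_{t_*+1}$ with $|y|^2=N\theta$, we have $\|y\|_\infty\prec\sqrt u$ and
\be\label{lln}
\begin{gathered}
e_j\cdot f(y)\prec u^{3/2},\qquad|f(y)|^2-N\chi(u)\prec u^3\sqrt N,\\
|\tanh y|^2-Nu\prec u^2\sqrt N,\qquad\sum_iI(\tanh y_i)-N\big(\theta/a-\psi(\theta)\big)\prec u^2\sqrt N .
\end{gathered}
\ee
Indeed, consider $u^{-3/2}f(y)$, $u^{-2}(\tanh^2y-y^2)$ and $u^{-2}(I(\tanh y)-y^2/2)$ as functions of $y/\sqrt\theta$. These functions and their derivatives are bounded by a fixed polynomial. For Gaussian vectors, truncation, Hoeffding's inequality and a net of polynomial size give uniform laws of large numbers with error $O_\prec(\sqrt N)$. A Euclidean perturbation of size $C\log N$ has the same cost. Together with $|y|^2=N\theta$, this gives (\ref{lln}).

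Put $\mathsf e=\eta\sqrt{Nu^3}$. By induction, (\ref{eta}), (\ref{G}) and (\ref{lln}) give
\[
|r^t|^2\prec\frac{Nu^3}{\gamma\eta}\le CN^{-\kappa}N\theta,\qquad|y^t|^2=N\theta,\qquad|\Gamma\phi^t-\phi^t-r^t|\le C\mathsf e .
\]
Since $f'\prec u$ on the relevant range, $|\phi^t-\phi^{t-1}|\prec u|y^t-y^{t-1}|+u^{3/2}$. Therefore
\[
|y^{t+1}-y^t|\le2|r^t-r^{t-1}|\le N^{-\kappa/3}|y^t-y^{t-1}|+C\mathsf e .
\]
As $|y^1-y^0|\le\sqrt N\mathsf e$, we reach $|y^{t_*+1}-y^{t_*}|\le C\mathsf e$.

Take $y=y^{t_*+1}$, $\phi=\phi^{t_*}$, $c_*=y\cdot e_0$ and $m=\tanh y$. Then $am=y+f(y)$ is within $C\mathsf e$ of $c_*e_0+\Gamma\phi$. Let $\mathcal E'=u^2\sqrt N+N\eta u^3+N\gamma\eta^3$. Expanding the quadratic form gives
\[
a^2m\cdot(z-M)m=c_*^2(z-\lambda_1)+N\chi(u)+O_\prec(\mathcal E').
\]
Also $(z-\lambda_1)(a^2|m|^2-c_*^2)\prec\mathcal E'$. Hence
\[
m\cdot Mm=Nu\lambda_1-N\chi(u)/a^2+O_\prec(\mathcal E').
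\]

Finally we reveal $O^Tm$ and then $Mm=O\Lambda O^Tm$. By (\ref{eta}) and (\ref{lln}), the hypotheses of (\ref{tap}) hold with high probability. Use $B/a=1-\eta$, $\chi(u)=a^2u-\theta$ and (\ref{chi}). The first three terms on the right of (\ref{tap}) become
\[
\frac{NBu}2(\lambda_1-1)+N\Big(\frac{(B-a)u}2+\Psi(u)+F(1-\eta)-X(u)\Big)+O_\prec(\mathcal E').
\]
The bracket equals $F(B)-X(q)+O(\gamma\eta^3+\eta u^3)$, and $Bu=(B-1)_++O(\eta)$. So the whole expression is $\mathcal P+O_\prec(\mathcal E')$. Since $N\eta_0q^3=q^3\sqrt ND^{1/6}\le\mathcal E$, we have $\mathcal E'\le CN^{3\kappa}\mathcal E$. As $\kappa$ is arbitrarily small, we have proved the following.

\begin{proposition}\label{low}
Assume (\ref{H}) and let $\Lambda$ be regular. For every $\epsilon>0$, with high probability $\log Z\ge\mathcal P-N^\epsilon\mathcal E$.
\end{proposition}

\section{Replica symmetric free energy: upper bound}\label{s4}

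Here we average over all but the top $k$ eigenvectors and sum over the neurons. What is left is a $k$-dimensional model with a small random potential, which we interpolate with a one-body field. Besides regularity, we use only that $\lambda_j=-\sqrt\alpha$ for $j>K$.

If $Nq^4\le1$, then $NX(q)=O(1)$. Since $\E Z=S(B)$, Markov's inequality and (\ref{S}) give, for every $\epsilon>0$,
\be\label{up}
\log Z\le\mathcal P+N^\epsilon\mathcal E\qquad\text{with overwhelming probability.}
\ee
So assume $Nq^4>1$. We introduce two free parameters $\tau$ and $s$, with $q\le\tau\le q^{3/4}$, $0<s\le1/2$ and $\gamma sq^3\to0$. In this section
\[
\eta=\min(\tau,1/\gamma),\qquad\vartheta=\tau+\sqrt{\eta/\tau},\qquad\chi_1=\chi(q)+C_0\tau^5\vartheta,
\]
\[
z_0=\lambda_1+N^{-2},\qquad z=z_0+s\chi_1/B,\qquad d_j=B(z-\lambda_j).
\]
The constant $C_0$ is fixed below. Whatever its value, $\chi_1\sim\frac23q^3$ and $|z-1|=o(\gamma\eta^2)$.

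If $\gamma\tau\le1$, let $k$ be the number of eigenvalues above $1-\gamma\tau^2$. Then $k\le CN\gamma\tau^3$ by (\ref{res}). If $\gamma\tau>1$, let $k=K$. In both cases $2\le k\le CN\eta^2$. Let $V$ be the matrix of the first $k$ columns of $O$.

\bigskip\noindent\emph{An exact representation.}
Given $V$, we have $O^T\sigma=(y,\sqrt{N-|y|^2}\,\mathbf n)$, where $y=V^T\sigma$ and $\mathbf n$ is a uniform unit vector. With $a=\sum_{j>k}d_j\mathbf n_j^2\ge d_k$,
\[
\frac B2\sigma\cdot M\sigma=\frac N2(Bz-a)+\frac12\sum_{j\le k}(a-d_j)y_j^2 .
\]
We linearize the last sum with a Gaussian vector $t\in\R^k$ of variances $a-d_j$. The average over $\sigma$ then produces $\prod_i\cosh(Vt)_i$.

Define a new law $\PP^*$ as follows. The vector $\mathbf n$ is the direction of a Gaussian vector of variances $1/d_j$, $j>k$. Given $\mathbf n$, the vector $t$ is centered Gaussian with variances $a(a-d_j)/d_j$. The original law has density $a^{N/2}e^{-|t|^2/2a}\prod_{j\le N}d_j^{-1/2}$ with respect to $\PP^*$.

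Write $u=1-1/a$, $\theta=|t|^2/N$, $\omega=t/|t|$ and $x=\sqrt NV\omega$. Since $|x|^2=N$,
\be\label{rep}
\E[Z\,|\,V]=e^{\cH_B(z)}\,\E^*\exp\Big(N\varphi(u,\theta)+\sum_iU_\theta(x_i)\Big),
\ee
where
\begin{align*}
\varphi(u,\theta)&=\psi(\theta)-\tfrac12\theta(1-u)-\Psi(u),\\
U_\theta(g)&=\log\cosh(\sqrt\theta g)-\psi(\theta)-\theta\psi'(\theta)(g^2-1).
\end{align*}
The Hermite expansion of $U_\theta$ starts at degree four.

\bigskip\noindent\emph{Localizing $u$ and $\theta$.}
Under $\PP^*$, the variable $1-u$ has the law of $\sum_{j>k}d_j^{-1}g_j^2/\sum_{j>k}g_j^2$. Call its mean $1-u_*$.

If $\gamma\tau>1$, then $u=u_*$ is deterministic and $1-u_*=1/(B(z+\sqrt\alpha))$. If $\gamma\tau\le1$, comparison with (\ref{res}) at the point $1+\gamma\tau^2$ gives
\[
\sum_{j>k}d_j^{-1}=\frac NB+O(N\tau),\qquad\sum_{j>k}d_j^{-2}\le\frac{CN}{\gamma\tau},\qquad\min_{j>k}d_j\ge c\gamma\tau^2 .
\]
In both cases $u_*=q+O(\eta)$. By Jensen's inequality in the radial variable, the exponential moments of $(N-k)(u_*-u)$ are bounded by those of $\sum_{j>k}(d_j^{-1}-1+u_*)g_j^2$. So, for $\gamma\tau\le1$, Bernstein's inequality gives
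\be\label{bern}
\PP^*(|u-u_*|\ge r)\le2\exp\big(-cN\gamma\tau\min(r^2,\tau r)\big).
\ee

The mean over $V$ of $\prod_i\cosh(Vt)_i$ is at most $C\sqrt N\int_{-1}^1e^{N\sqrt\theta r}(1-r^2)^{(N-3)/2}dr$. Complete the square in $\sqrt\theta$ and use $a\le C$. The mean over $V$ of the exponential under $\E^*$ in (\ref{rep}) is then at most
\[
N^C\max_{|r|\le1}\exp\Big(-cN\big[(a(1-r^2)-1)^2+(\sqrt\theta-ar)^2\big]\Big).
\]
Hence, for large constants $C_1$ and $C_2$, the complement of the region
\be\label{good}
|u-u_*|\le C_1\eta,\qquad|\theta-u|\le C_2\tau^2
\ee
contributes at most $N^Ce^{\cH_B(z)-N\tau^4}$ to the mean of (\ref{rep}).

Cover (\ref{good}) by $O(N^6)$ square cells of side $N^{-3}$, and fix one cell. From now on $u$ is its largest first coordinate, $\theta$ is its smallest second coordinate, $a=1/(1-u)$ and $p=Q(\theta)$. Freezing these values changes the exponent in (\ref{rep}) by $O(1)$. We have $|u-q|\le C\eta$, $|p-u|\le C\tau^2$ and $\theta/a^2=p(1+O(\tau^2))$.

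By (\ref{chi}), $\varphi(u,\theta)+\Psi(u)$ is the tangent to $\Psi-X$ at $p$, evaluated at $u$. Since $\Psi''=\frac12+O(\tau)$ and $X''=O(\tau^2)$,
\be\label{phi}
\varphi(u,\theta)\le-X(u)-\tfrac16(p-u)^2 .
\ee
Let $\nu$ be the image under $\omega$ of the restriction of $\PP^*$ to the cell. It remains to bound the $s$-th moment of $\int\exp(\sum_iU_\theta(x_i))\,d\nu$.

\bigskip\noindent\emph{Passing to independent rows.}
Write $V=G\Sigma^{-1}$, where $G$ is an $N\times k$ standard Gaussian matrix and $\Sigma=(G^TG)^{1/2}$ is independent of $V$. Then $\E\Sigma$ is $\varrho\sqrt N$ times the identity, for some $\varrho\le1$. The inequality $2\sqrt r\ge1+r-(r-1)^2$ gives $1-\varrho\le Ck/N$.

Decompose $\Sigma\omega=b_1\omega+b_2\omega'$, where $b_2\ge0$ and $\omega'$ is an independent uniform unit vector orthogonal to $\omega$. The map $G\mapsto\Sigma$ is $\sqrt2$-Lipschitz in Hilbert--Schmidt norm \cite{ay}, so $b_1$ and $b_2$ have variance at most $2$. Also $\E b_1=\varrho\sqrt N$ and $\E(b_1^2+b_2^2)=N$. We can thus find a standard Gaussian vector $\mathbf g\in\R^k$, independent of $V$, such that
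\[
G\omega=\varrho x+\sqrt{1-\varrho^2}\,\sqrt{N/k}\;V\mathbf g+\text{error},
\]
where the Euclidean norm of the error has bounded conditional mean given $V$.

With overwhelming probability, every row of $V$ has norm $\sqrt{k/N}+O(\log N/\sqrt N)$. Call this event $\mathcal G$. Let $T_\varrho U(r)=\E U(\varrho r+\sqrt{1-\varrho^2}\,g)$, and let $G_i$ be the rows of $G$. On $\mathcal G$, for every Lipschitz function $U$ and every $\omega$,
\be\label{ou}
\Big|\E\Big[\sum_iU(G_i\cdot\omega)\,\Big|\,V\Big]-\sum_iT_\varrho U(x_i)\Big|\le C\|U'\|_\infty\sqrt N\log N .
\ee

We choose $U$ so as to invert $T_\varrho$. The coefficient of the Hermite polynomial $He_j$ in $U_\theta$, for $j\ge4$, is $c_j=\theta^{j/2}\E(\log\cosh)^{(j)}(\sqrt\theta g)/j!$. In particular
\[
c_4=-\frac{\theta^2}{12}(1-4\theta+O(\theta^2))=-\frac{p^2}{12}(1+O(p^2)).
\]
Fix $j_0$ with $\tau^{j_0}\le N^{-3}$, and let $U_0=\sum_{4\le j\le2j_0}\varrho^{-j}c_jHe_j$. Multiply $U_0$ by a smooth cutoff which equals $1$ for $|r|\le\log N$ and $0$ for $|r|\ge2\log N$. Subtract the Gaussian mean, which is negligible, and call the result $U$.

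Then $U_\theta\le T_\varrho U+1/N$ on all of $\R$. For $|r|\le3\log N$ this follows from Taylor's formula, because $U_0\le0$ for $\log N\le|r|\le4\log N$. For larger $|r|$, the function $T_\varrho U$ is negligible, while
\[
U_\theta(r)\le C\theta^2(1+r^2)-c\min(\theta^2r^4,\theta r^2)\le0 .
\]
The map $\Theta\mapsto(\int e^\Theta d\nu)^s$ is convex, and $\|U'\|_\infty\prec\tau^2$. By (\ref{ou}) and Jensen's inequality,
\be\label{rows}
\E\,1_{\mathcal G}\Big(\int e^{\sum_iU_\theta(x_i)}d\nu\Big)^s\le e^{sO_\prec(\tau^2\sqrt N)}\;\E\Big(\int e^{\sum_iU(G_i\cdot\omega)}d\nu\Big)^s .
\ee

\bigskip\noindent\emph{The interpolation.}
One row at a time, we replace $U(G_i\cdot\omega)$ by $a^{-1}\sqrt{\chi_1\theta}\,G_i\cdot\omega$. For two replicas put $\rho=\omega^1\cdot\omega^2$ and $w=\theta(1-\rho)/a^2\in[0,C\tau]$.

Let $\Theta(\omega)$ be either of the two fields. It is centered, its $L^j$ norms are $O(\tau^2)$ for each $j$, and its exponential moments are bounded. Also $\|\Theta(\omega^1)-\Theta(\omega^2)\|_6^2\le C\tau^3w$. Let $\langle\cdot\rangle$ be the probability measure on $\omega$ defined by $\nu$ and the other rows, and let $\Theta_0=\Theta-\langle\Theta\rangle$. Taylor's formula, with $r-r^{3/2}\le\log(1+r)\le r$ for $r\ge0$, gives
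\[
\log\langle e^\Theta\rangle=\langle\Theta\rangle+\tfrac12\langle\Theta_0^2\rangle+O\big(\langle|\Theta_0|^3e^{2|\Theta_0|}\rangle\big).
\]
We expand to second order in $s$, averaging over the $i$-th row only:
\be\label{row}
\frac1s\log\E\langle e^\Theta\rangle^s=\frac{1-s}2\E\langle\Theta_0^2\rangle+\frac s2\E\Theta^2+O\big(\tau^{9/2}\langle w^{3/2}\rangle+s\tau^6\big).
\ee
For the linear field, $\E\langle\Theta_0^2\rangle=\chi_1\langle w\rangle$. For the other field it equals $\langle\Delta(w)\rangle$, where $\Delta(w)=\cC(1)-\cC(\rho)$ and $\cC$ is the covariance function.

The Hermite expansion gives
\[
\cC(1)=\tfrac16p^4+O(\tau^6),\qquad\cC''(\rho)=2p^4\rho^2+O(p^4\tau^2),
\]
\[
\cC'(1)=(1+O(\eta^2))\,\E U_\theta'(g)^2=(1+O(\eta^2))\,\theta(1-p)^2\chi(p).
\]
If $\theta=0$ then $w=\Delta=0$. Otherwise we deduce
\begin{align*}
\Delta'(0)&=\chi(u)+O(\tau^2|p-u|+\tau^3\eta^2),\\
\Delta''(w)&=-\chi'(u-w)+O(\tau|p-u|+\tau^4).
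\end{align*}
Integrate twice, and use $\tau^{9/2}w^{3/2}\le\tau^5\vartheta w+\tau^4w^2/\vartheta$ and $\eta^2/\tau^2\le\vartheta\le2$. For any constant $C'$, a suitable choice of $C_0$ gives
\[
\Delta(w)+C'\tau^{9/2}w^{3/2}\le2X(u)-2X(u-w)+\frac{(p-u)^2}{10}+C_0\tau^5\vartheta w+\frac{C\tau^4w^2}\vartheta .
\]
Since $X''(r)\ge r^2/2$ near $0$, we also have
\[
2X(u-w)\ge2X(q)+\chi(q)(u-q-w)+cq^2(u-q-w)^2 .
\]
Now $w^2\le2(u-q-w)^2+C\eta^2$. Moreover $\tau^4/\vartheta\le\tau^3=o(q^2)$ and $\tau^4\eta^2/\vartheta\le\tau^5\eta\vartheta$. Setting $\mathsf c=2X(u)-2X(q)-\chi_1(u-q)$, we conclude that
\[
\Delta(w)+C'\tau^{9/2}w^{3/2}-\chi_1w\le\mathsf c+\tfrac1{10}(p-u)^2+C\tau^5\eta\vartheta .
\]
The right side does not depend on the overlap. Note also that $\cC(1)-\chi_1\theta/a^2-\mathsf c=-q^4/2+O(\tau^5)$. By (\ref{row}), replacing all $N$ rows costs at most
\be\label{cost}
\frac N2\mathsf c+\frac N{20}(p-u)^2-\frac{Nsq^4}4+CN\tau^5(\eta\vartheta+s)
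\ee
in $s^{-1}\log\E(\cdot)^s$.

\bigskip\noindent\emph{The one-body problem.}
Let $h=N^{-1/2}\sum_iG_i$, a standard Gaussian vector. By the symmetry $t\mapsto-t$, the final integrand may be replaced by $\cosh(a^{-1}\sqrt{N\chi_1\theta}\,h\cdot\omega)$. On the cell this is at most $\cosh(a^{-1}\sqrt{\chi_1}\,h\cdot t)$. We drop the constraint on $|t|$ and integrate over $t$, whose variances increase with $a$. The result is at most
\[
\pi_*\exp\Big(\frac{\chi_1}2\sum_{j\le k}h_j^2\Big(\frac1{d_j}-\frac1a\Big)\Big),
\]
where $\pi_*$ is the $\PP^*$ probability of the $u$-interval of the cell.

We have $1-s\chi_1/d_j=(z_0-\lambda_j)/(z-\lambda_j)>0$ and
\[
1-s\chi_1(1/d_j-1/a)\ge(1-s\chi_1/d_j)(1+s\chi_1/a).
\]
For $j>k$ we use $-\log(1-s\chi_1/d_j)\ge s\chi_1/d_j$. Thus $s^{-1}\log\E(\cdot)^s$ for the one-body problem is at most
\be\label{one}
\frac{\cL(z)-\cL(z_0)}{2s}-\frac{N\chi_1}2(1-u)+\Big[\log\pi_*+\frac{N\chi_1}2|u-u_*|\Big]+CNs\tau^6 .
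\ee
For $\gamma\tau\le1$, the square bracket is at most $C+CNq^6/(\gamma\tau)$, by (\ref{bern}). For $\gamma\tau>1$ it is at most $C$.

Put $\mathsf D=\int_{z_0}^z(1-\ell')\ge0$. By (\ref{logdet}),
\begin{align*}
\cL(z)-\cL(z_0)&=Ns\chi_1(1-q)-N\mathsf D+O_\prec(1),\\
\cH_B(z)&=\mathcal P+NX(q)+\tfrac N2(sq\chi_1+\mathsf D)+O_\prec(1).
\end{align*}
We now combine (\ref{rep}), (\ref{phi}), (\ref{rows}), (\ref{cost}) and (\ref{one}). The terms $X(u)$ and $\chi_1u$ cancel, and $(p-u)^2$ has a negative coefficient. We apply Markov's inequality to the $s$-th power of each cell's contribution, and to $Z$ given $V$. The complement of (\ref{good}) obeys the same final bound, because $\mathsf D/s=o(\tau^4)$. For every $\epsilon>0$ we obtain, with overwhelming probability,
\be\label{master}
\begin{split}
\log Z\le{}&\mathcal P+\frac{Nsq^4}{12}-\frac{(1-s)N\mathsf D}{2s}\\
&+N^\epsilon\Big(\frac1s+\tau^2\sqrt N+N\tau^5(\eta\vartheta+s)+1_{\{\gamma\tau\le1\}}\frac{Nq^6}{\gamma\tau}\Big).
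\end{split}
\ee

\bigskip
It remains to fix the free parameters. Take first $\tau=q$ and $s=1/(2q^2\sqrt N)$. Since $N\eta\le N/\gamma=\sqrt{ND}$, the bound (\ref{master}) gives (\ref{up}). Together with Proposition \ref{low} and (\ref{red}), this proves our main result.

\begin{theorem}\label{t1}
Assume (\ref{H}). For every $\epsilon>0$, with probability tending to one,
\[
\Big|\log Z_N-NA^{RS}-\frac N2(\beta-\beta_c)_+\big(\lambda_{\max}-\beta_c^{-2}\big)\Big|\le N^\epsilon\big(1+q^2\sqrt N+q^5\sqrt{ND}\big).
\]
\end{theorem}

Now let $q\ge N^\delta D^{-1/6}$ and take $s=32q/(27\gamma)$. Then $z-1\sim64q^4/(81\gamma)$, while $|z_0-1|$ is of smaller order. By (\ref{zeta}), $\mathsf D\sim\frac23(z-1)^{3/2}/\sqrt\gamma$. Hence
\[
\frac{Nsq^4}{12}-\frac{(1-s)N\mathsf D}{2s}=\Big(\frac8{81}-\frac{16}{81}+o(1)\Big)q^5\sqrt{ND}.
\]
If $\gamma q\le N^{-\delta}$, take $\tau=qN^{\delta/10}$. If $\gamma q\ge N^\delta$, take $\tau=q$. Relative to $q^5\sqrt{ND}$, the error terms in (\ref{master}) are of order
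\[
\frac1{Dq^6},\qquad\frac{(\tau/q)^2}{q^3\sqrt D},\qquad\Big(\frac\tau q\Big)^5(\gamma\eta\vartheta+q),\qquad1_{\{\gamma\tau\le1\}}\frac q\tau .
\]
The eigenvalue term of $\mathcal P$ has relative size $O_\prec((Dq^6)^{-2/3})$. Each of these is at most a negative power of $N$. We insert the result in (\ref{red}) and note that $\frac8{81}-\frac1{18}=\frac7{162}$. The opposite bound comes from Theorem \ref{t1}.

\begin{theorem}\label{t2}
Assume (\ref{H}), $q\ge N^\delta D^{-1/6}$ and $q\sqrt{N/D}\notin(N^{-\delta},N^\delta)$. For every $\epsilon>0$, with probability tending to one,
\[
\Big(\frac7{162}-\epsilon\Big)q^5\sqrt{ND}\ \le\ NA^{RS}-\log Z_N\ \le\ N^\epsilon q^5\sqrt{ND}.
\]
\end{theorem}

\begin{remark}
If $K/N$ is bounded below, the last hypothesis follows from (\ref{H}) after decreasing $\delta$. So nothing is excluded in the high storage regime of \cite{bgg}.
\end{remark}

\section{Fluctuations of the free energy and of the order parameters}\label{s5}

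We now restore the randomness of the spectrum and work in the strip
\be\label{strip}
N^\delta\,\frac{D^{1/6}}{\sqrt N}\le q\le N^{-\delta}D^{-1/6}.
\ee
Here $\mathcal E\le3N^{-\delta}q/\eta_0$.

We use two facts on the rescaled eigenvalues $\hat\lambda_j=N\eta_0(\lambda_j-1)$, both valid whatever the behavior of $K/N$. First, $(\hat\lambda_1,\hat\lambda_2)$ converges in law to the two top points of the Airy$_1$ process \cite{john,sosh,elk}. These points are distinct, and the first has the GOE Tracy--Widom law $TW_1$. Second, $\PP(\hat\lambda_1>r)\le Ce^{-cr}$ for $1\le r\le\sqrt D$ \cite{lr}.

Let $Y_N=2\eta_0(\log Z-N\Phi(q))/q$. By Proposition \ref{low} and (\ref{up}), $Y_N-\hat\lambda_1\to0$ in probability.

To pass to moments we bound both tails. By (\ref{up}) and (\ref{reg}), with overwhelming probability $Y_N\le B\hat\lambda_1+1$ and $\hat\lambda_1\le\sqrt D$. Off this event we use $|\log Z|\le N\|M\|$. So the positive part of $Y_N$ has bounded moments.

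For the negative part, observe that $Y_N$ is a convex function of $\xi$. By Ehrhard's inequality \cite{ehr}, the standard Gaussian quantile of $\PP(Y_N\le r)$ is then a concave function of $r$. Its values at $r=0$ and $r=1$ converge to distinct finite limits. The lower tail of $Y_N$ is therefore uniformly sub-Gaussian. In view of (\ref{red}), we have the following.

\begin{theorem}\label{t3}
Assume (\ref{H}) and (\ref{strip}). Then
\[
\frac{2D^{1/6}}{q\sqrt N}\big(\log Z_N-NA^{RS}\big)\longrightarrow TW_1
\]
in law and with all moments. In particular,
\[
A_N=A^{RS}+\frac{q\,(\E\,TW_1+o(1))}{2\sqrt N\,D^{1/6}},\qquad
\mathrm{Var}\log Z_N\sim\frac{q^2N}{4D^{1/3}}\,\mathrm{Var}\,TW_1 .
\]
\end{theorem}

\begin{remark}
The upper end of the strip cannot be raised by any power of $N$ beyond $D^{-1/6}$. For small $\delta'$, one of the values $q=N^{\delta'}D^{-1/6}$ and $q=N^{3\delta'}D^{-1/6}$ satisfies the hypotheses of Theorem \ref{t2} with $\delta'$ in place of $\delta$. For that choice, the variable in Theorem \ref{t3} tends to $-\infty$ in probability.
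\end{remark}

\bigskip
We finish with the overlaps. Let $e_0$ be the top eigenvector of $W$, and let $\mathsf C=\Omega(\sigma\sigma^T)$. Let $Z'$ be the partition function obtained by lowering $\lambda_1$ to $\lambda_2$. Use convexity in $\lambda_1$, Proposition \ref{low} for $Z$, and (\ref{up}) for $Z'$. With high probability,
\[
\frac B2(\lambda_1-\lambda_2)\,e_0\cdot\mathsf Ce_0\ge\log\frac Z{Z'}\ge\frac{NBq}2(\lambda_1-\lambda_2)-2N^\epsilon\mathcal E .
\]
Since $\hat\lambda_1-\hat\lambda_2$ has a positive limit in law, we get in probability
\be\label{qlow}
N^2\Omega(q_{12}^2)=\tr\mathsf C^2\ge(e_0\cdot\mathsf Ce_0)^2\ge(1-o(1))N^2q^2 .
\ee

For the opposite bound, put $\Xi(r)=F(B(1+r))+F(B(1-r))-2F(B)-r^2/2$. Hoeffding's inequality, (\ref{S}) and (\ref{J}) give, for $r\ge q$ and regular $\Lambda$,
\[
\E\big[Z^2\,\Omega(|q_{12}|=r)\,\big|\,\Lambda\big]\le\exp\big(2NF(B)+N\Xi(r)+O_\prec(r/\eta_0)\big).
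\]
The explicit form of $F''$ gives $\Xi''(r)\le Cq^2-c\min(\gamma(r-q)_+,1)$. Fix $\epsilon>0$. For $r\ge(1+\epsilon)q$ we then have $\Xi(r)\le-c_\epsilon r^2\min(\gamma r,1)$.

The quantity $Nr^2\min(\gamma r,1)$ is at least $N^\delta$ times each of $r/\eta_0$ and $Nq^4$. Also, with high probability, $\log Z\ge NF(B)-Nq^4-O_\prec(q/\eta_0)$. By Markov's inequality,
\[
\Omega\big(|q_{12}|\ge(1+\epsilon)q\big)\le e^{-N^\delta}\qquad\text{with high probability.}
\]
With (\ref{qlow}), this shows that $\Omega((|q_{12}|/q-1)^2)\to0$ in probability. It also shows that $\tr\mathsf C^2-(e_0\cdot\mathsf Ce_0)^2=o(N^2q^2)$.

For the second party, let $\mathsf T=\beta^2(\lambda_{\max}-W)$. This matrix annihilates $e_0$, and it is bounded with high probability. Hence
\[
\Omega\big((\sigma^1\cdot\mathsf T\sigma^2)^2\big)=\tr(\mathsf{TCTC})\le\|\mathsf T\|^2\big(\tr\mathsf C^2-(e_0\cdot\mathsf Ce_0)^2\big)=o(N^2q^2).
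\]
Given the neurons, $\alpha\beta p_{12}$ has mean $\beta^2\lambda_{\max}q_{12}-\sigma^1\cdot\mathsf T\sigma^2/N$ and variance $O(1/N)=o(q^2)$. Finally $\beta^2\lambda_{\max}\to1$ and $\alpha\beta\bar p\sim\bar q\sim q$. This completes the proof of the last result.

\begin{theorem}\label{t4}
Assume (\ref{H}) and (\ref{strip}). Then, in probability,
\[
\Omega\Big(\Big(\frac{|q_{12}|}{\bar q}-1\Big)^2+\Big(\frac{p_{12}}{\bar p}-\frac{q_{12}}{\bar q}\Big)^2\Big)\longrightarrow0 .
\]
Thus the two overlaps self-average, up to a common sign, around the nonzero replica symmetric solution.
\end{theorem}

\section{Conclusion and outlook}\label{s6}

For a polynomial number of Gaussian patterns, the nonzero replica symmetric solution of \cite{bgg} describes the network in a strip beyond the critical line. Up to arbitrarily small powers of $N$, the width of the strip is $\min(N,K)^{-1/6}$. Inside the strip, and outside the critical window, the leading error of the formula is the fluctuation of a single eigenvalue. Further out, a deficit of order $q^5\sqrt{ND}$ takes over.

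Several questions remain. We have not treated the crossover $q\asymp D^{-1/6}$, nor a fixed temperature below the critical one. Theorem \ref{t2} leaves out a band around $q=\sqrt{D/N}$, where only the bound of Theorem \ref{t1} is proved, and we do not expect its constant $7/162$ to be optimal. Finally, the proofs rely on rotation invariance, so binary patterns and the retrieval phase require other arguments.

\end{document}
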